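# The separable part of logistic regression with noisy labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Every logistic regression problem splits into a separable part, whose losses gradient descent drives to zero, and a strongly convex part, whose losses stay positive. This work asks how large the separable part is when the labels are noisy and the design is arbitrary. Firstly, for uniformly random labels in dimension $d$, its size obeys a sharp tail bound which extends Cover's theorem, and its mean is at most $2d$ for any number of examples. Secondly, this mean is exactly twice the expected number of examples outside the span of a random half of the design, and a comparison in convex order yields a law of large numbers. As applications, designs with $k$ active binary features per example lose separability at exactly twice the $k$-XORSAT threshold, and almost every Boolean function of $m$ variables has threshold degree $\lfloor m/2\rfloor$ or $\lceil m/2\rceil$, as conjectured by Wang and Williams.

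## 1 Overview

Given examples $(x_i,y_i)\in\mathbb R^d\times\{-1,+1\}$, let $A$ have rows $z_i:=-y_ix_i$, and consider the empirical logistic risk
$$\hat{\mathcal R}(w):=\frac1n\sum_{i=1}^n\ln\big(1+\exp\langle w,z_i\rangle\big).$$
Ji and Telgarsky (2018) divide the rows of $A$ into two parts. The *separable part* $A_c$ is indexed by
$$I_c:=\{i:\ \text{some } u \text{ has } Au\le0 \text{ and } (Au)_i<0\},\qquad n_c:=|I_c|.$$
The other rows form the *strongly convex part* $A_S$ and span a subspace $S$. By their Theorems 3.1 and 3.2, gradient descent sends the loss of each example in $I_c$ to zero, while the projection of its iterates onto $S$ converges to a finite point $\bar v$. Thus $I_c$ is exactly the set of examples which are *memorized*, meaning their labels are fitted with probability tending to one. The data is separable when $n_c=n$, and the risk has a minimizer exactly when $n_c=0$.

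How large is $n_c$ when the labels are noise? For points in general position, $n_c$ is either $0$ or $n$, and Cover (1965) gives the probability of each. Binary, categorical and sparse features are far from general position, and for them intermediate sizes occur. The first result covers all designs. Call the labels *fair* if they are independent and uniform on $\{-1,+1\}$.

**Theorem 1.1 (Simplification of Theorems 2.1 and 3.1).** Let $x_1,\dots,x_n\in\mathbb R^d$ be arbitrary, with fair labels.

1. **(Worst case.)** $\mathbb E\,n_c\le 2d$, and for every integer $N\ge1$,
$$\Pr[n_c\ge N]\le 2^{1-N}\sum_{j<d}\binom{N-1}{j}.$$
Equality holds for $N$ points in general position.

2. **(Individual designs.)** Let $R$ be a uniformly random subset of $\{1,\dots,n\}$, and let $W$ count the indices $i$ with $x_i\notin\operatorname{span}\{x_j:j\in R\}$. Then for every convex $\varphi$,
$$\mathbb E\,n_c=2\,\mathbb E W,\qquad \mathbb E\varphi(n_c)\le\mathbb E\varphi(2W),\qquad \Pr[W>0]\le\Pr[n_c>0]\le2\Pr[W>0].$$

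This goes beyond the classical theory in two respects.

1. Cover's theorem bounds the probability that $N$ points, fixed in advance, are separable. The set $I_c$ is chosen after the labels are seen, from arbitrarily many points, and yet the same bound holds. A union bound over sign patterns only gives $n_c=O(d\ln(en/d))$.

2. The quantity $W$ involves neither labels nor inequalities. It counts the coordinates which cannot be recovered when the design is used as a linear code and each coordinate is erased with probability $1/2$. Results on ranks and codes therefore become results on memorization.

The second point resolves two standard designs.

**Theorem 1.2 (Simplification of Theorems 4.1 and 4.2).** Suppose the labels are fair.

1. **(Sparse features.)** Let each $x_i\in\{0,1\}^d$ have $k\ge3$ ones in random positions, and let $n/d\to\alpha$. Let $c_k$ be the satisfiability threshold of random $k$-XORSAT. If $\alpha<2c_k$, the data is separable with probability tending to one. If $\alpha>2c_k$, then $n_c/n\to1-a^k\in(0,1)$ in probability, where $a$ is the largest solution of $a=1-\exp(-\alpha ka^{k-1}/2)$.

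2. **(Factorial designs.)** Take one example for each point of $\{0,1\}^m$, with all monomials of degree at most $r$ as features. With probability tending to one as $m\to\infty$, $n_c=0$ if $r\le m/2-1$, and $n_c=n$ if $r\ge m/2$.

For $k=3$, the memorized fraction jumps from $1$ to about $0.31$ at $n/d\approx1.836$. At every larger ratio, both $A_c$ and $A_S$ contain a constant fraction of the data, so the mixed case is the typical one.

The *threshold degree* of a Boolean function is the least degree of a real polynomial which has its sign everywhere. Part 2 shows that this degree is $\lfloor m/2\rfloor$ or $\lceil m/2\rceil$ for almost every function, as conjectured by Wang and Williams (1991) and Aspnes et al. (1994).

The remaining sections proceed as below.

**A bound for every design (Section 2).** The set $I_c$ is described by the cone of the rows of $A$, and the tail bound follows by induction. The labels need not be fair.

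**Comparison with subsampling (Section 3).** The rays generating this cone are replaced, one at a time, by lines which are present or absent at random.

**Two designs (Section 4).** The sparse case uses a known rank formula. The factorial case needs an estimate for Reed–Muller codes within $O(1/\sqrt m)$ of capacity, which is proved here.

**Open problems (Section 5) and appendices.** The appendices contain all proofs not given in the body.

### 1.1 Related work

The distinction between complete separation, quasi-complete separation and overlap is due to Albert and Anderson (1984); Sablica et al. (2026) give a recent geometric account. Probabilistic work has concentrated on whether separation occurs. This includes points in general position (Wendel, 1962; Cover, 1965), Gaussian and other regular designs (Candès and Sur, 2020; Chardon et al., 2024), and data with low-dimensional structure (Häberle and Bölcskei, 2026). The size of the separable part for an arbitrary design does not appear to have been studied.

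Several ingredients have precedents. The induction in Section 2 follows the deletion and projection scheme of Cover's proof. For fair labels, the upper bounds in parts 3 and 4 of Theorem 3.1 can also be read from the region-counting formula of Winder (1966), which Füredi (1986) applied to random vertices of the cube. For designs arising from graphs, the equality in part 1 is the relation between random orientations and percolation due to McDiarmid (1981); see also Kozma and Moran (2013). Klivans and Swartz (2011) prove related identities for hyperplane arrangements. The contributions here are the tail bound on $n_c$, the convex order and the resulting law of large numbers, and the two applications.

For the threshold degree of a random function, the lower bound $\lfloor m/2\rfloor$ is known (Anthony, 1995). The best earlier upper bound known to the author is $m/2+O(\sqrt{m\ln m})$ (O'Donnell and Servedio, 2008). The duality between degrees $r$ and $m-1-r$ is from Aspnes et al. (1994).

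Section 4.2 builds on the proof by Kudekar et al. (2017) that Reed–Muller codes achieve capacity on erasure channels. Their union bound for recovering a whole codeword needs a gap to capacity of order $1/\ln m$, whereas only $\Theta(1/\sqrt m)$ is available here. The difference is made up by a form of Wei's (1991) bound on generalized Hamming weights, a tool also used for erasures by Abbe et al. (2015).

## 2 A bound for every design

Throughout, the labels are independent given the design, and
$$\pi_i:=\min\{\Pr[y_i=1],\Pr[y_i=-1]\}$$
is the noise level of example $i$. All cones are convex and finitely generated, and $C:=\operatorname{cone}(z_1,\dots,z_n)$. Given $p$, let $T_D$ be the number of tosses needed to obtain $D$ heads from a coin of bias $p$, with $T_0=0$.

**Theorem 2.1.** Let $0<p\le1/2$ and $I:=\{i:\pi_i\ge p\}$. For every integer $N\ge1$,
$$\Pr\big[|I_c\cap I|\ge N\big]\le\Pr[T_d\ge N]=\Pr[\operatorname{Bin}(N-1,p)\le d-1].$$
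In particular, $\mathbb E|I_c\cap I|\le d/p$.

For $p=1/2$, the right side is Cover's probability that $N$ points in general position are separable. This gives part 1 of Theorem 1.1. Taking $n=\lfloor 2d-d^{2/3}\rfloor$ such points shows that the constant in $2d$ is optimal. The order $d/p$ is optimal as well: repeat each coordinate vector $\lfloor1/(2p)\rfloor$ times and take $\Pr[y_i=-1]=p$, whereby $\mathbb E\,n_c\ge d/(8p)$.

The proof has two ingredients.

1. A description of $I_c$ in terms of $C$ (cf. Lemma 2.2).
2. The fact that, for any new point, one of its two labels removes as many examples from $I_c$ as both labels together would (cf. Lemma 2.3).

For the first, let $V\subseteq\mathbb R^n$ be the column space of the matrix with rows $x_i$, and let $\circ$ denote the coordinate-wise product. Then $i\in I_c$ exactly when some $v\in V$ has $y\circ v\ge0$ and $v_i\ne0$. When needed, this dependence is written $I_c(V,y)$.

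**Lemma 2.2.** The following are equivalent:

- (i) $i\in I_c$;
- (ii) $-z_i\notin C$;
- (iii) $-z_i\notin\operatorname{cone}(z_j:j\ne i)$;
- (iv) no $q\ge0$ has $q_i>0$ and $A^\top q=0$.

Moreover, $C\cap-C\subseteq S$, and $I_c(V^\perp,y)$ is the complement of $I_c(V,y)$.

**Lemma 2.3.** Let $Q$ be a cone containing $z_1,\dots,z_{n-1}$, and for any cone $Q'$ set $\nu(Q'):=|\{i<n:-z_i\notin Q'\}|$. For every $x$, there is a sign $\sigma$ with
$$\nu(Q+\mathbb R_{\ge0}\,\sigma x)=\nu(Q+\mathbb Rx).$$

*Proof.* If $-\sigma x\in Q$ for some sign $\sigma$, then the two cones coincide. Otherwise, suppose $-z_i=q+tx$ with $i<n$ and $q\in Q$. Then $-tx=q+z_i\in Q$, which forces $t=0$. Hence $\nu(Q+\mathbb Rx)=\nu(Q)$, and either sign works. $\square$

Each example therefore adds at most one to the count, and with probability at least $p$ it uses up a dimension. Appendix A turns this into an induction.

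## 3 Comparison with subsampling

Let $R$ contain each index $i$ independently with probability $\pi_i$. For a set $B$ of indices, define
$$L(B):=\operatorname{span}\{x_j:j\in B\},\qquad W(B):=|\{i:x_i\notin L(B)\}|,$$
and let $W:=W(R)$.

**Theorem 3.1.** The following hold for every design.

1. $\Pr[i\in I_c]\le\Pr[x_i\notin L(R\setminus\{i\})]$, with equality for fair labels.
2. $\mathbb E\varphi(n_c)\le\mathbb E\varphi(2W)$ for every nondecreasing convex $\varphi$. For fair labels, this holds for every convex $\varphi$, and in particular $\mathbb E\,n_c=2\,\mathbb EW$.
3. $\Pr[n_c>0]\le2\Pr[W>0]$. For fair labels, also $\Pr[n_c>0]\ge\Pr[W>0]$.
4. Let $\beta$ be the probability that $(x_i)_{i\notin R}$ is linearly dependent. Then $\Pr[n_c<n]\le2\beta$. For fair labels, also $\Pr[n_c<n]\ge\beta$.

All four parts come from one inequality, applied to different measures.

**Lemma 3.2.** Let $\mu$ be a finite Borel measure on $\mathbb R^d$, and set $\nu(Q):=\mu(\mathbb R^d\setminus Q)$. Then
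$$\mathbb E\varphi(\nu(C))\le\mathbb E\varphi\big(\nu(L(R))\big)$$
for every nondecreasing convex $\varphi$, and for every convex $\varphi$ if the labels are fair.

*Proof.* Fix a cone $Q$ and an index $i$, and let $Q_\pm:=Q+\mathbb R_{\ge0}(\pm x_i)$. Then $Q_+\cup Q_-=Q+\mathbb Rx_i$. Also $Q_+\cap Q_-=Q$, since a point of the intersection lies on a segment with both endpoints in $Q$. Therefore
$$\nu(Q_+)+\nu(Q_-)=\nu(Q)+\nu(Q+\mathbb Rx_i).$$
Both terms on the left lie between the two terms on the right, so convexity gives
$$\varphi(\nu(Q_+))+\varphi(\nu(Q_-))\le\varphi(\nu(Q))+\varphi(\nu(Q+\mathbb Rx_i)).$$
Each value of $y_i$ has probability at least $\pi_i$. The leftover probability $1-2\pi_i$ is zero for fair labels. Otherwise $\varphi$ is nondecreasing, and the leftover is handled by $\varphi(\nu(Q_\pm))\le\varphi(\nu(Q))$. In both cases,
$$\mathbb E\,\varphi\big(\nu(Q+\mathbb R_{\ge0}z_i)\big)\le\pi_i\,\varphi(\nu(Q+\mathbb Rx_i))+(1-\pi_i)\,\varphi(\nu(Q)).$$

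Now write $C=\sum_i\mathbb R_{\ge0}z_i$. For $i=1,\dots,n$ in turn, replace the $i$th summand by $\mathbb Rx_i$ if $i\in R$, and by $\{0\}$ otherwise. Conditioning on the sum $Q$ of the other summands shows that no replacement decreases the expectation. The final sum is $L(R)$. $\square$

Since part 2 of Theorem 3.1 allows all convex functions, concentration of $W$ transfers to $n_c$. Let $R_s$ contain each index independently with probability $s$.

**Theorem 3.3.** Consider a sequence of possibly random designs with $n\to\infty$ and fair labels. Suppose $\dim L(R_s)/n\to\rho(s)$ in probability for each $s$ near $1/2$, where $\rho$ is deterministic and differentiable at $1/2$. Then
$$n_c/n\to\rho'(1/2)\quad\text{in probability.}$$

Lemma 3.2 also controls predictions on new data. At any $x\in S$, the output $\langle w_t,x\rangle$ of gradient descent converges to the finite value $\langle\bar v,x\rangle$, and under noise most points lie in $S$.

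**Corollary 3.4.** Suppose the examples are i.i.d., and each label has conditional probability at least $p$ given the features. Then a fresh point $x$ satisfies
$$\Pr[x\notin S]\le\frac{2d}{p(n+1)}.$$

The proofs of these three statements are in Appendix B.

## 4 Two designs

The labels are fair throughout this section.

### 4.1 Sparse features

Fix $k\ge3$. Let the $x_i$ be independent and uniform among the vectors in $\{0,1\}^d$ with exactly $k$ ones. For $c>0$ and $a\in[0,1]$, define
$$\Phi_c(a):=e^{-cka^{k-1}}-c\big(1-ka^{k-1}+(k-1)a^k\big),\qquad c_k:=\inf\Big\{c:\max_a\Phi_c(a)>\Phi_c(0)\Big\}.$$
Two published facts concern a matrix with $(c+o(1))d$ such rows as $d\to\infty$.

- **(F1)** Its rank over $\mathbb R$, divided by $d$, converges in probability to $1-\max_a\Phi_c(a)$ (Coja-Oghlan et al., 2023).
- **(F2)** If $c<c_k$, the linear system over $\mathbb F_2$ with this matrix and a uniformly random right side is solvable with probability tending to one. The constant $c_k$ is the $k$-XORSAT threshold, with $c_3\approx0.918$ (Pittel and Sorkin, 2016; Ayre et al., 2020).

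**Theorem 4.1.** Let $d\to\infty$ and $n/d\to\alpha\in(0,\infty)$. If $\alpha<2c_k$, then $\Pr[n_c=n]\to1$. If $\alpha>2c_k$, then $n_c/n\to1-a^k$ in probability, where $a\in(0,1)$ is the largest solution of
$$a=1-\exp(-\alpha ka^{k-1}/2).$$

The first claim combines (F2) with Theorem 3.1, and the second combines (F1) with Theorem 3.3.

### 4.2 Factorial designs

Index the $n=2^m$ examples by $b\in\{0,1\}^m$, and let
$$x_b:=\Big(\prod_{l\in J}b_l\Big)_{|J|\le r},\qquad d=\sum_{j\le r}\binom mj .$$

**Theorem 4.2.** There is an absolute constant $c>0$ such that, for all large $m$, each of the following holds with probability at least $1-\exp(-c\sqrt m\ln m)$.

1. If $r\le m/2-1$, then $n_c=0$.
2. If $r\ge m/2$, then $n_c=n$.

In the remaining case $r=(m-1)/2$, the variables $n_c$ and $n-n_c$ have the same distribution.

The proof has three steps.

1. By Theorem 3.1 and duality, it suffices to show for $r=\lfloor m/2\rfloor-1$ that a random half of the $x_b$ spans $\mathbb F_2^d$.
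2. A sharp threshold shows that slightly fewer than half of the points already span all but a fraction $\exp(-\Omega(\sqrt m\ln m))$ of the points (cf. Lemma 4.3).
3. So small a set supports few polynomials relative to its size (cf. Lemma 4.4). A few more random points then eliminate all of these polynomials.

The second step uses the following theorem, in the form applied to Reed–Muller codes by Kudekar et al. (2017).

**Lemma 4.3 (Bourgain and Kalai, 1997).** There is $c_0>0$ such that the following holds for all large $m$. Let $\Omega$ be an increasing family of subsets of $\mathbb F_2^m\setminus\{0\}$ which is invariant under $GL_m(\mathbb F_2)$. Let $\omega(s)$ be the probability of $\Omega$ when points are included independently with probability $s$. Then for $s\in[1/4,3/4]$,
$$\omega'(s)\ge c_0\,m\ln(m)\,\omega(s)(1-\omega(s)).$$

The third step uses the next bound.

**Lemma 4.4.** Let $T\subseteq\mathbb F_2^m$ have size $2^{m-j}$, where $j\in[0,m]$ is real. The multilinear polynomials over $\mathbb F_2$ of degree at most $m/2$ which vanish outside $T$ form a space of dimension at most $|T|\exp(-j^2/(2m))$.

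Appendix C proves this lemma and both theorems.

## 5 Open problems

**Labels with signal.** The upper bounds here allow arbitrary independent labels, but the exact formulas need fair ones. What is the best constant in Theorem 2.1 for $p<1/2$? What replaces Theorem 4.1 when the labels come from a logistic model?

**The middle degree.** For odd $m$, Wang and Williams (1991) also predicted that the two possible threshold degrees are asymptotically equally likely. This is not proved here. By Theorem 4.2, it is equivalent to $\Pr[0<n_c<n]\to0$ at $r=(m-1)/2$.

**Time to memorize.** The rates of Ji and Telgarsky (2018) depend on the margin of the separable part and on $|\bar v|$. How do these scale in the mixed regime of Theorem 4.1?

## A Omitted proofs from Section 2

*Proof of Lemma 2.2.* The equivalence of (i) and (ii) is Farkas' lemma. If $-z_i=A^\top q$ with $q\ge0$, then $q+e_i$ violates (iv). If $q$ violates (iv), then $-z_i=\sum_{j\ne i}(q_j/q_i)z_j$, which violates (iii). A violation of (iii) is also a violation of (ii).

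If $x=A^\top q=-A^\top q'$ with $q,q'\ge0$, then $A^\top(q+q')=0$. By (iv), $q$ vanishes on $I_c$, so $x\in S$.

Lastly, $A^\top q=0$ means $y\circ q\in V^\perp$. Thus (iv) fails exactly when some $v\in V^\perp$ has $y\circ v\ge0$ and $v_i\neq0$, that is, when $i\in I_c(V^\perp,y)$. $\square$

*Proof of Theorem 2.1.* Let $f(N,D):=\Pr[T_D\ge N]$ for any integer $N$. Conditioning on the first toss gives, for $D\ge1$,
$$f(N,D)=p\,f(N-1,D-1)+(1-p)\,f(N-1,D).\tag{A.1}$$

The following claim is proved by induction on $n$. Let $K$ be a fixed cone such that $K\cap-K$ has codimension at most $D$, and suppose every $\pi_i\ge p$. Then the count
$$Z:=\big|\{i\le n:-z_i\notin K+\operatorname{cone}(z_1,\dots,z_n)\}\big|$$
satisfies $\Pr[Z\ge N]\le f(N,D)$ for all $N$.

The case $n=0$ is immediate. If $x_n\in K\cap-K$, then example $n$ is not counted and does not change the cone, so it can be removed.

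Otherwise $D\ge1$. Condition on $y_1,\dots,y_{n-1}$, and let $Q:=K+\operatorname{cone}(z_1,\dots,z_{n-1})$. With $\nu$ as in Lemma 2.3, set
$$Z_0:=\nu(Q),\qquad Z_1:=\nu(Q+\mathbb Rx_n)\le Z_0.$$
Both values of $y_n$ give $Z\le Z_0+1$. By Lemma 2.3, at least one value gives $Z\le Z_1+1$, and it has probability at least $p$. Averaging over the other labels,
$$\Pr[Z\ge N]\le p\Pr[Z_1\ge N-1]+(1-p)\Pr[Z_0\ge N-1].$$
Here $Z_0$ is the count for the first $n-1$ examples with the cone $K$. Likewise, $Z_1$ is their count with the cone $K+\mathbb Rx_n$, which contains a subspace of codimension at most $D-1$. The inductive hypothesis and eq. (A.1) prove the claim.

For the theorem, condition on the labels outside $I$. Apply the claim to the examples in $I$, with $K:=\operatorname{cone}(z_i:i\notin I)$ and $D=d$. By Lemma 2.2, $Z=|I_c\cap I|$. The bound on the mean follows from $\mathbb E\,T_d=d/p$. $\square$

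## B Omitted proofs from Section 3

*Proof of Theorem 3.1.* Lemma 3.2 with $\varphi(t)=t$ gives $\mathbb E\nu(C)\le\mathbb E\nu(L(R))$. For fair labels, $\varphi(t)=-t$ shows that this is an equality.

For part 1, condition on $y_i$. Apply the preceding statement to the other examples, with $\mu$ the point mass at $-z_i$, and use Lemma 2.2(iii).

For part 2, take $\mu:=\sum_i(\delta_{x_i}+\delta_{-x_i})$. Since $z_i\in C$, Lemma 2.2(ii) gives $\nu(C)=n_c$. On the other side, $\nu(L(R))=2W$.

For part 3, let $\mu$ be the standard Gaussian measure on $L_0:=\operatorname{span}\{x_1,\dots,x_n\}$. Then $\nu(L(R))=\mathbf 1[W>0]$. If $n_c=0$, then $C=L_0$ and $\nu(C)=0$. If $n_c>0$, then $C$ is a proper closed convex subcone of $L_0$. It therefore lies in a halfspace of $L_0$ through the origin, and $1/2\le\nu(C)\le1$. Thus
$$\tfrac12\Pr[n_c>0]\le\mathbb E\nu(C)\le\Pr[n_c>0],$$
which gives both inequalities.

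For part 4, apply part 3 to a design with column space $V^\perp$ and the same labels. By Lemma 2.2, its separable part is nonempty exactly when $n_c<n$. Its rows in $R$ fail to span all of its rows exactly when some nonzero $v\in V^\perp$ vanishes on $R$. Such a $v$ is precisely a linear dependence among $(x_i)_{i\notin R}$. $\square$

*Proof of Theorem 3.3.* Realize $R_s=\{i:U_i\le s\}$ with independent uniform variables $U_i\in[0,1]$. Write $D_s:=\dim L(R_s)$ and $W_s:=W(R_s)$, and condition on the design.

At time $s$, each absent index arrives at rate $1/(1-s)$. It raises the dimension by one exactly when it is among the $W_s$ indices outside the span. Hence
$$M_s:=D_s-\int_0^s\frac{W_u}{1-u}\,du$$
is a compensated counting process, and $\mathbb EM_s^2=\mathbb ED_s\le n$. In particular, $M_s/n\to0$ in probability.

Since $W_u$ is nonincreasing, for any small $\epsilon>0$,
$$\int_{1/2}^{1/2+\epsilon}\frac{W_u\,du}{1-u}\le\frac{2\epsilon W_{1/2}}{1-2\epsilon},\qquad \int_{1/2-\epsilon}^{1/2}\frac{W_u\,du}{1-u}\ge\frac{2\epsilon W_{1/2}}{1+2\epsilon}.$$
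Therefore, up to terms which tend to zero in probability,
$$(1-2\epsilon)\frac{\rho(\frac12+\epsilon)-\rho(\frac12)}{\epsilon}\le\frac{2W_{1/2}}n\le(1+2\epsilon)\frac{\rho(\frac12)-\rho(\frac12-\epsilon)}{\epsilon}.$$
As $\epsilon$ is arbitrary, $2W_{1/2}/n\to\rho'(1/2)$ in probability. The ratio is bounded, so it also converges in mean. Part 2 of Theorem 3.1 with $\varphi(t):=|t/n-\rho'(1/2)|$ now gives $\mathbb E|n_c/n-\rho'(1/2)|\to0$. $\square$

*Proof of Corollary 3.4.* By Lemma 2.2, $x\notin S$ implies $x\notin C$ or $-x\notin C$. Condition on all features and apply Lemma 3.2 with $\mu=\delta_x+\delta_{-x}$. Since $R$ can be coupled to contain $R_p$,
$$\Pr[x\notin S]\le2\Pr[x\notin L(R_p)].$$
Now keep each of the $n+1$ points independently with probability $p$. At most $d$ kept points lie outside the span of the other kept points. By exchangeability, the expected number of such points is $(n+1)\,p\,\Pr[x\notin L(R_p)]$. $\square$

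## C Omitted proofs from Section 4

### C.1 Sparse features

*Proof of Theorem 4.1.* Suppose $\alpha<2c_k$, and fix $c\in(\alpha/2,c_k)$. A system over $\mathbb F_2$ with dependent rows and a uniform right side is solvable with probability at most $1/2$. By (F2), $\lceil cd\rceil$ random rows are therefore independent over $\mathbb F_2$ with probability tending to one. They then have an odd maximal minor, so they are also independent over $\mathbb R$. With probability tending to one, at most $cd$ indices lie outside $R_{1/2}$. Part 4 of Theorem 3.1 gives $\Pr[n_c=n]\to1$.

Now suppose $c:=\alpha/2>c_k$. The set $R_s$ has $(\alpha s+o(1))d$ elements in probability, and adding or removing a row changes the rank by at most one. By (F1), $\dim L(R_s)/n$ converges in probability to
$$\rho(s):=\frac{1-\max_a\Phi_{\alpha s}(a)}{\alpha}.$$

For fixed $a$, the difference $\Phi_c(a)-\Phi_c(0)$ is convex in $c$ and vanishes at $c=0$. Once positive, it thus stays positive as $c$ grows. Since $c>c_k$, zero is not a maximizer of $\Phi_c$. Next,
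$$\Phi_c'(a)=ck(k-1)a^{k-2}\big(1-a-e^{-cka^{k-1}}\big).$$
On $(0,1)$ this has the sign of $ck-\psi(a)$, where
$$\psi(a):=\frac{-\ln(1-a)}{a^{k-1}}=\sum_{j\ge1}\frac{a^{j+1-k}}{j}.$$
The function $\psi$ is strictly convex and diverges at both endpoints. Hence $\Phi_c$ decreases, then increases, then decreases. Its unique maximizer is the largest root $a\in(0,1)$ of $1-a=e^{-cka^{k-1}}$.

As the maximizer is unique, Danskin's theorem shows that $\rho$ is differentiable at $1/2$, with
$$\rho'(1/2)=-\partial_c\Phi_c(a)=ka^{k-1}(1-a)+1-ka^{k-1}+(k-1)a^k=1-a^k.$$
Theorem 3.3 completes the proof. $\square$

### C.2 Polynomials with small support

*Proof of Lemma 4.4.* Identify functions on $\mathbb F_2^m$ with multilinear polynomials, and monomials with subsets of $\{1,\dots,m\}$. Order monomials by degree, breaking ties lexicographically. Let $\mathcal U$ be the set of leading monomials of nonzero functions vanishing outside $T$. By Gaussian elimination, $|\mathcal U|=|T|$, and the dimension in question is $|\{J\in\mathcal U:|J|\le m/2\}|$.

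The family $\mathcal U$ is closed under supersets. Indeed, let $f$ have leading monomial $J$, and let $l\notin J$. Then $b_lf$ vanishes outside $T$. Every other monomial $J'$ of $f$ becomes $J'\cup\{l\}$, which has smaller degree than $J\cup\{l\}$, or has equal degree and is lexicographically smaller. So $J\cup\{l\}\in\mathcal U$.

Consequently, the complements of the members of $\mathcal U$ form a family $\mathcal D$ which is closed under subsets. Every such family satisfies
$$\sum_{J\in\mathcal D}\lambda^{|J|}\le|\mathcal D|^{q}\qquad\text{whenever }\lambda\ge1\text{ and }2^q=1+\lambda.\tag{C.1}$$
This is clear for $m=0$. For the inductive step, suppose $u$ members omit the element $m$ and $v$ members contain it, so $v\le u$. After deleting $m$, both groups are closed under subsets, so the sum is at most $u^q+\lambda v^q$. This is at most $(u+v)^q$, because $(u+v)^q-u^q$ is nondecreasing in $u$ and equals $\lambda v^q$ at $u=v$.

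Take $\lambda=e^{2\theta}$ with $\theta:=j/m$. Since $|\mathcal D|=2^{m-j}$, eq. (C.1) gives
$$|\{J\in\mathcal D:|J|\ge m/2\}|\le\lambda^{-m/2}(1+\lambda)^{m-j}=|T|\,e^{-\theta j}(\cosh\theta)^{m-j}.$$
By $\cosh\theta\le e^{\theta^2/2}$, the right side is at most $|T|\exp(-j^2/(2m))$. $\square$

### C.3 Factorial designs

**Lemma C.2.** Let $r=\lfloor m/2\rfloor-1$. There is an absolute constant $c_1>0$ such that, for all large $m$, the vectors $(x_b)_{b\in R_{1/2}}$ span $\mathbb F_2^d$ with probability at least $1-2\exp(-c_1\sqrt m\ln m)$.

*Proof.* In this proof, $L(\cdot)$ and $W(\cdot)$ are taken over $\mathbb F_2$. Distinct multilinear monomials are independent functions on the cube, so the vectors $x_b$ together span $\mathbb F_2^d$. Set
$$\epsilon:=\frac1{16\sqrt m},\qquad\Lambda:=c_0m\ln m,\qquad\delta:=e^{-\Lambda\epsilon/2}=\exp\Big(-\frac{c_0}{32}\sqrt m\ln m\Big).$$
Since $2d+\binom m{\lfloor m/2\rfloor}\le n$ and $\binom m{\lfloor m/2\rfloor}\ge n/(2\sqrt m)$, it holds that $d/n\le1/2-4\epsilon$.

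*Spanning most points.* Let $h(s):=\Pr[x_b\notin L(R_s\setminus\{b\})]$. This is the probability that some polynomial of degree at most $r$ vanishes on $R_s\setminus\{b\}$ but not at $b$. Invertible affine maps preserve these polynomials, so $h$ does not depend on $b$. For $b=0$, the complementary event is increasing and invariant under $GL_m(\mathbb F_2)$.

Moreover, $0<h<1$ on $(0,1)$, since $x_0\neq0$ and $\sum_bx_b=0$. Lemma 4.3 thus gives
$$\frac{d}{ds}\ln\frac{h(s)}{1-h(s)}\le-\Lambda\qquad\text{for }s\in[1/4,3/4].\tag{C.3}$$
Differentiating the product measure gives $\frac d{ds}\mathbb E\dim L(R_s)=nh(s)$, and hence
$$\int_0^1h(s)\,ds=\frac dn\le\frac12-4\epsilon.$$

Suppose $h(1/2-2\epsilon)>1/2$. Then eq. (C.3) gives $h(1/2-3\epsilon)\ge1-\delta^2$. As $h$ is nonincreasing, its integral is at least $(1/2-3\epsilon)(1-\delta^2)$, which exceeds $1/2-4\epsilon$ for large $m$. This is a contradiction.

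Therefore $h(1/2-2\epsilon)\le1/2$, and eq. (C.3) gives $h(1/2-\epsilon)\le\delta^2$. It follows that $\mathbb E\,W(R_{1/2-\epsilon})\le\delta^2n$, and by Markov's inequality,
$$\Pr\big[W(R_{1/2-\epsilon})>\delta n\big]\le\delta.\tag{C.4}$$

*Spanning the rest.* Fix a set $B$ with $W(B)\le\delta n$. For $B'\supseteq B$, let $\kappa(B'):=d-\dim L(B')$. This is the dimension of the space of polynomials of degree at most $r$ which vanish on $B'$. These polynomials vanish outside $T:=\{b:x_b\notin L(B')\}$, and $|T|=W(B')\le\delta n$.

If $T$ is empty, then $\kappa(B')=0$. Otherwise Lemma 4.4 applies with $j\ge\log_2(1/\delta)$, so $j^2/(2m)=\Omega(\ln^2m)\ge3\ln m$ for large $m$. In both cases,
$$W(B')\ge m^3\kappa(B').$$

Let $R'_s$ be a fresh sample at rate $s$, and let $g(s):=\mathbb E\,\kappa(B\cup R_s')$. Differentiating the product measure again,
$$g'(s)=-\sum_b\Pr\big[x_b\notin L\big(B\cup(R'_s\setminus\{b\})\big)\big]\le-\mathbb E\,W(B\cup R'_s)\le-m^3g(s).$$
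Hence, for large $m$,
$$\Pr[\kappa(B\cup R'_\epsilon)>0]\le g(\epsilon)\le2^m\exp(-m^{5/2}/16)\le\delta.$$

Together with eq. (C.4), this shows that $R_{1/2-\epsilon}\cup R'_\epsilon$ spans with probability at least $1-2\delta$. This union is a sample at rate at most $1/2$, so the same bound holds for $R_{1/2}$. $\square$

*Proof of Theorem 4.2.* For part 1, first let $r=\lfloor m/2\rfloor-1$. On the event of Lemma C.2, the rows in $R_{1/2}$ have an odd $d\times d$ minor. They therefore span $\mathbb R^d$, and $W=0$. For smaller $r$, the design consists of a subset of these columns, which remain independent on $R_{1/2}$. In all cases, part 3 of Theorem 3.1 gives
$$\Pr[n_c>0]\le4\exp(-c_1\sqrt m\ln m),$$
which is the claimed bound for any $c<c_1$ and large $m$.

For the other claims, let $V_r$ be the real column space at degree $r$. It is spanned by the characters $b\mapsto(-1)^{\sum_{l\in J}b_l}$ with $|J|\le r$. The characters form an orthogonal basis, and multiplication by the parity character $\chi$ replaces $J$ by its complement. Hence $V_r^\perp=\chi\circ V_{m-1-r}$, where $V_j:=\{0\}$ for $j<0$. By Lemma 2.2,
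$$|I_c(V_r,y)|=n-|I_c(V_{m-1-r},\chi\circ y)|,$$
and the labels $\chi\circ y$ are again fair.

If $r\ge m/2$, then $m-1-r\le m/2-1$, so part 2 follows from part 1. If $r=(m-1)/2$, then $m-1-r=r$, so $n_c$ and $n-n_c$ have the same distribution. $\square$
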